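\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\AU}{AU}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lo}{Lo}
\DeclareMathOperator{\Hi}{Hi}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}

\title{The Path-Comparison Complexity of Efficient Labels for a Single
  Target in Planar and Minor-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The generic Dijkstra algorithm finds the efficient (cost, resource
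  interval) labels of every vertex in a network with $m$ edges and $U$
  resource units.  It can do the work of about $U^2$ shortest-path
  searches.  A connection, however, has a single target, and transport
  networks are often planar.  We ask how many comparisons of path
  costs it takes to find the efficient labels of that target, together
  with their paths.  For directed networks with nonnegative costs that
  are planar, or exclude any fixed minor, we show that
  $\Ot(mU\min\{U^{1/3}, m^{1/4}\})$ comparisons and additions suffice.
  For $2 \le U \le 2^{\sqrt{m}/20}$ we prove a lower bound that
  matches up to polylogarithmic factors.  It holds in planar acyclic
  multigraphs, for every algorithm, even a randomized one, that
  accesses costs only by comparing walks.  If a fixed planar minor is
  excluded, then $\Ot(mU)$ comparisons suffice.  Our upper bounds
  count operations on costs; for the running time we claim only a
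  polynomial bound.
\end{abstract}

\section{Introduction}

In an elastic optical network, a connection occupies an interval of
frequency units, the same on every edge of its path.  A route is thus
described by a label made of a cost and an interval, and a label is
efficient if no other route improves on one of the two without
worsening the other.  The generic Dijkstra algorithm \cite{jocn},
proved correct by Szcze\'sniak, Wo\'zna-Szcze\'sniak and Olszewski
\cite{source}, finds the efficient labels of all vertices.  With $U$
units, a vertex can have $U(U+1)/2$ of them.

To route a connection we need the labels of its target only.  From
these we can choose afterwards, according to the bitrate and the
modulation.  The generic Dijkstra algorithm reaches them through the
labels of the intermediate vertices, and these can be far more
numerous.  For an example, let $U = 2\ell \le m/2$, where $m$ is the
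number of edges.  Put in series $\ell$ parallel edges, the $a$-th of
cost $a$ with units $[\ell - a, U)$, then $\ell$ parallel edges, the
$b$-th of cost $b$ with units $[0, \ell + b)$, and then a chain of
unloaded edges.  Every vertex of the chain has $\ell^2$ efficient
labels, so the algorithm processes on the order of $mU^2$ labels.

That network is planar, and so are the Gabriel graphs that model
transport networks in \cite{jocn}.  We ask a question that, to our
knowledge, has not been considered: \emph{in a planar network, how
many comparisons do the efficient labels of a single target require?}
Comparisons are the natural measure here, since the algorithm of
\cite{source} is a comparison algorithm over an abstract cost type.

Our contribution is the answer, which up to polylogarithmic factors is
\begin{equation}
  B(m, U) = mU \min\{U^{1/3}, m^{1/4}\}
  \label{e:B}
\end{equation}
for $2 \le U \le 2^{\sqrt{m}/20}$.  So for $U \le m^{3/4}$ the
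quadratically many intervals take as many comparisons as $U^{4/3}$
ordinary searches.  The upper bound (Theorem \ref{t:upper}) holds in
every network that excludes a fixed minor.  The lower bound (Theorem
\ref{t:lower}) applies to algorithms that access costs only by
comparing walks, and it uses no hardness hypothesis.  The upper bound
rests on a tool that does not involve resources (Lemma
\ref{l:search}): in a minor-free graph, given sorted shortest paths
among $b$ \emph{arbitrarily placed} vertices, the Dijkstra algorithm
can be run over these $b^2$ paths with a nearly linear in $b$ number
of comparisons.  Choosing what to compare takes polynomial time, and
we claim no improvement in running time.

\section{Related works}

The filtered-graphs algorithm \cite{jocn} runs one search per
interval.  There are $O(U\min\{U, m\})$ distinct filtered graphs, so
it solves our problem with $\Ot(mU\min\{U, m\})$ operations.

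For planar networks, the best bound we can derive from the literature
uses the offline dynamic distance oracle of Das, Probst Gutenberg and
Wulff-Nilsen \cite{dpw}.  For a parameter $\rho$, it handles an update
in time $\Ot(\sqrt{\rho})$ and a query in time $\Ot(m/\sqrt{\rho})$.
Listing the intervals lexicographically produces $O(mU)$ updates, so
$\rho = \min\{U, m\}$ gives time $\Ot(mU\min\{U, m\}^{1/2})$.  For $U
= m$, the two earlier bounds on the number of cost operations are
$m^3$ and $m^{5/2}$, while (\ref{e:B}) is $m^{9/4}$.

That oracle builds on the search of Fakcharoenphol and Rao \cite{fr},
which exploits crossing shortest paths by Monge matrix searching
\cite{smawk}.  The terminals must lie on a few faces of a planar
piece.  Likewise, the fast construction of Voronoi diagrams by Mozes
and Prigan \cite{mp} is for sites on a face.  We use the same exchange
argument for crossing paths, but we need neither faces nor an
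embedding.  This matters because our terminals are the endpoints of
edges whose availability changes, and these can be anywhere.

We find crossings by separating the intersection graph of paths, a
method familiar from the work of Fox and Pach on string graphs
\cite{fp}.  Sharp separators of this kind are the subject of
\cite{lee}, and of \cite{drsw}, which addresses a gap in \cite{lee}.
A weak form is enough for us, and we prove it in the appendix by
adapting the argument of Plotkin, Rao and Smith \cite{prs}.  We also
use the logarithmic method of Bentley and Saxe \cite{bs}, and a
two-dimensional form of Eppstein's offline recursion \cite{eppstein}.

The path-comparison model is due to Karger, Koller and Phillips
\cite{kkp}, as is the adversary that makes one path optimal while
preserving the other comparisons.  Our hard network contains the
mirrored weighted grids of Abboud and Dahlgaard \cite{ad}, which go
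back to \cite{gppr}.  Encoding tuples of indices by graded edge costs
appears in lower bounds for partially dynamic shortest paths
\cite{svxy}.  The bounds of \cite{ad} for weighted graphs assume the
all-pairs shortest paths hypothesis, which has since been refuted
\cite{avw}.  Ours assumes no hypothesis, but says nothing about
algorithms that compare differences of costs \cite{fredman} or work
with their digits.

\section{Preliminaries and terminology}

\subsection{Network model}

A network is a directed multigraph $G$ with $m \ge 2$ edges, no loops,
and $n \le 2m$ vertices, none isolated.  Edge $e$ has a real cost
$\cost(e) \ge 0$ and a set $\AU(e) \subseteq [0, U)$ of available
integer units.  The cost of a walk is the sum of the costs of its
edges.  The source is $s$, and the target is $t \ne s$.  We write
$\dist_H$ for the distance in a subgraph $H$.

The \emph{topology} of $G$ is its underlying simple undirected graph.
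Throughout, the topology has no $K_h$ minor, for a fixed $h \ge 5$.
Planar networks have $h = 5$.  Constants may depend on $h$, notation
$\Ot$ hides powers of $\log m$, and logarithms are binary.

\subsection{Comparisons}

An algorithm is given $G$, $\AU$, $s$ and $t$.  It learns about the
costs only through \emph{comparisons}: it names any two walks of $G$,
and is told which is cheaper, or that they cost the same.  The walks
need not share their endpoints or have any unit in common.  The
generic Dijkstra and the filtered-graphs algorithms are of this kind.

While searching for shortest paths we break ties by the number of
edges.  This amounts to adding one sufficiently small positive number
to every edge cost, and it makes every shortest walk a simple path.

\subsection{Label}

We follow the terminology of \cite{source}.  A resource interval (RI)
is a nonempty integer interval $r \subseteq [0, U)$.  The filtered
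graph $G_r$ consists of the edges $e$ with $r \subseteq \AU(e)$.  An
$s$--$t$ path $p$ of $G_r$ gives the target the label $(\cost(p), r)$.
Label $(c, r)$ is \emph{efficient} if the target has no other label
$(c', r')$ with $c' \le c$ and $r' \supseteq r$.  To \emph{find the
efficient labels} means to report the RI and a path for each of them.
It is enough to solve the filtered graphs, by Proposition
\ref{p:extract}.

\begin{proposition}
  Given a shortest $s$--$t$ path for every $G_r$ that has one, $2mU$
  comparisons find the efficient labels.
  \label{p:extract}
\end{proposition}

\begin{proof}
  Let $d(r) = \dist_{G_r}(s, t)$, which does not decrease as $r$
  grows.  The efficient labels are the pairs $(d(r), r)$ such that
  $d(r)$ is finite, and $d(r) < d(r')$ for each RI $r'$ that extends
  $r$ by one unit.  No comparison is needed if $G_r = G_{r'}$.  When
  one endpoint of $r$ is fixed and $r$ grows, $G_r$ only loses edges,
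  so it changes at most $m$ times.
\end{proof}

\subsection{Division}

We use Frederickson's division \cite{frederickson}, built with the
separators of Alon, Seymour and Thomas \cite{ast}.

\begin{lemma}[\cite{frederickson, ast}]
  For $1 \le \rho \le m$, the edges of $G$ can be partitioned in
  polynomial time into $O(m/\rho)$ pieces, each with $O(\rho)$ edges
  and with $O(\sqrt{\rho})$ vertices shared with other pieces.
  \label{l:division}
\end{lemma}

The lemma is usually stated for simple graphs.  For a multigraph,
subdivide every edge, divide the result, and give each edge to the
piece that holds its first half.  This at most doubles the number of
shared vertices of a piece.

\section{Searching by crossings}

\subsection{Threads}

Let $X$ be a set of vertices called \emph{sites}, and let $Y$ be any
set of vertices.  Consider a family $\T$ of paths, called
\emph{threads}, with at most one path from $x$ to $y$ for every $(x,
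y) \in X \times Y$.  Let $\T_x$ be the threads of site $x$.  Two paths
\emph{meet} if they share a vertex.  The \emph{components} of a family
of paths are those of the graph in which meeting paths are adjacent.
We fix
\begin{equation}
  \lambda = 1 + 2\log n, \quad
  \gamma = \frac{1}{56h^2\lambda^2}, \quad
  \varepsilon = \frac{\gamma^3}{6}, \quad
  L = \frac{4\lambda}{\varepsilon},
\end{equation}
so that $1/\varepsilon$ and $L$ are $\Ot(1)$.  The next lemma is
proved in the appendix.

\begin{lemma}
  Consider $k \ge 2$ paths of $G$.  If at most $\gamma^3k^2$ of the
  $k^2$ ordered pairs meet, then we can remove at most $7h^2\gamma k
  \log k$ paths so that every component has at most $2k/3$ paths.
  \label{l:separator}
\end{lemma}

\begin{definition}[Entanglement]
  Sites $x \ne x'$ are entangled if both have threads, and at least
  $\varepsilon|\T_x||\T_{x'}|$ pairs in $\T_x \times \T_{x'}$ meet.
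\end{definition}

An excluded minor forces entanglement as soon as there are many
threads per vertex of $Y$.

\begin{lemma}
  If no two sites are entangled, then $|\T| \le L|Y|$.
  \label{l:crossing}
\end{lemma}

\begin{proof}
  Assume $\T$ is not empty.  For some power of two $D$, the sites with
  $D \le |\T_x| < 2D$ have $k \ge |\T|/\lambda$ threads in total.  We
  keep only those, and remove some of them in rounds.  A component is
  \emph{large} if it has at least $D/\varepsilon$ threads.  In a
  round, we apply Lemma \ref{l:separator} to every large component.
  Then, if a site has lost more than half of its threads, we remove
  the rest of them too.

  To see that the lemma applies, note that the remaining threads of a
  site $x$ meet at $x$, and so lie in one component.  If there are
  any, they are at least half of $\T_x$.  So in a large component
  $\K$, at most $\varepsilon(2|\K|)^2$ ordered pairs from different
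  sites meet.  There are at most $2D|\K| \le 2\varepsilon|\K|^2$
  ordered pairs from the same site.  The total is at most
  $\gamma^3|\K|^2$.

  Since $\log k \le \lambda - 1$, no large component is left after at
  most $2\lambda$ rounds.  Lemma \ref{l:separator} removes at most
  $2\lambda \cdot 7h^2\gamma k\lambda = k/4$ threads in all, and the
  second rule removes no more than that.  Thus at least $k/2$ threads
  remain.

  Now a component has fewer than $D/\varepsilon$ threads, and so fewer
  than $2/\varepsilon$ sites.  The remaining threads that end at a
  given $y$ lie in one component, and have different sites.  Hence
  $k/2 \le 2|Y|/\varepsilon$, and $|\T| \le \lambda k \le L|Y|$.
\end{proof}

\subsection{Shortlists}

When threads are shortest paths, one comparison between entangled
sites disposes of many threads, whatever its outcome.  The bound below
depends on $|Y|$ only through the hidden logarithms.

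\begin{lemma}
  Let $H$ be a subgraph of $G$.  Suppose we know a walk $W_x$ that
  ends at $x$, for every site $x$, and a shortest $x$--$y$ path of $H$
  (a thread), for every $(x, y) \in X \times Y$ that has one.  Let
  \[
    f_x(v) = \cost(W_x) + \dist_H(x, v).
  \]
  With $\Ot(|X|)$ comparisons we can discard threads so that every $y
  \in Y$ keeps at most $2L$ of them, including, if it had any, one
  whose site minimizes $f_x(y)$.
  \label{l:shortlist}
\end{lemma}

\begin{proof}
  Fix an order of the sites.  We say that $x$ \emph{beats} $x'$ at $v$
  if $f_x(v) < f_{x'}(v)$, or if the values are equal and $x$ comes
  first.  We discard a thread only if its site is beaten at its end,
  so the thread of the best site survives.

  \textbf{Exchange.}  Let $v$ lie on threads $P$ of $x$ and $P'$ of
  $x'$.  Subpaths of threads are shortest, so one comparison decides
  who wins at $v$.  Suppose it is $x$.  Let a thread from $x'$ to $y$
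  contain a vertex $u$ of the prefix of $P$ that ends at $v$.  Then
  \begin{equation}
    f_{x'}(y) - f_x(y) \ge f_{x'}(u) - f_x(u) \ge f_{x'}(v) - f_x(v).
  \end{equation}
  Indeed, from $u$ to $y$ the value $f_{x'}$ grows by exactly
  $\dist_H(u, y)$, and $f_x$ by at most that.  From $u$ to $v$ the
  value $f_x$ grows by exactly $\dist_H(u, v)$, and $f_{x'}$ by at
  most that.  So $x$ beats $x'$ at $y$, and we can discard every
  thread of $x'$ that meets the prefix.

  \textbf{Choice of $v$.}  Let $x$ and $x'$ be entangled, with $k$ and
  $k'$ threads.  For every meeting pair $(P, P') \in \T_x \times
  \T_{x'}$ fix a common vertex.  For each $P$, number its pairs $1, 2,
  \ldots$ in the order of their fixed vertices along $P$, with ties
  broken arbitrarily.  Do the same for each $P'$, which gives every
  pair a second number.  Fewer than $\varepsilon kk'/2$ pairs have the
  first number below $\varepsilon k'/2$, and fewer than $\varepsilon
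  kk'/2$ have the second below $\varepsilon k/2$.  So some pair has
  neither property, and we compare at its fixed vertex.  If $x$ wins,
  we discard at least $\varepsilon k'/2$ threads of $x'$.  Otherwise
  we discard at least $\varepsilon k/2$ threads of $x$.

  \textbf{Count.}  We repeat while two sites are entangled.  A site
  can lose only $O(\varepsilon^{-1}\log n)$ times, so this takes
  $\Ot(|X|)$ comparisons.  By Lemma \ref{l:crossing}, at least half of
  the vertices of $Y$ now have at most $2L$ threads.  We set them
  aside with their threads, and repeat the whole procedure for the
  rest of $Y$.  There are $O(\log n)$ repetitions.
\end{proof}

\subsection{The search}

\begin{definition}[Table]
  A table of a subgraph $H$ with terminals $Z \subseteq V(H)$ has a
  row for every $x \in Z$.  The row lists, in order of cost, one
  shortest path of $H$ from $x$ to each reachable terminal.
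\end{definition}

Tables can be combined while comparing few of their entries.

\begin{lemma}
  Let $H = H_1 \cup \dots \cup H_p$, and let $Z \subseteq V(H)$
  contain every vertex shared by two of these subgraphs.  Suppose we
  have a table of each $H_i$ with terminals $Z_i = Z \cap V(H_i)$.
  Then any row of a table of $H$ with terminals $Z$ can be found with
  $\Ot(\sum_i |Z_i|)$ comparisons.
  \label{l:search}
\end{lemma}

\begin{proof}
  A path between terminals splits at terminals into paths that each
  lie in one $H_i$.  So we can run the standard Dijkstra algorithm on
  $Z$, with the table entries as edges.  It settles terminals in order
  of cost, as a row requires.  Let $W_x$ be the path found for a
  settled terminal $x$.  In each step we need the cheapest walk made
  of some $W_x$ and a table entry from $x$ to an unsettled terminal.

  For each $i$ we keep the settled vertices of $Z_i$ in $O(\log n)$
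  groups.  When the $\tau$-th of them is settled, let $2^k$ be the
  largest power of two that divides $\tau$.  The last $2^k$ settled
  vertices of $Z_i$ form a new group, and their former groups are
  dissolved.  We apply Lemma \ref{l:shortlist} in $H_i$, with the new
  group as $X$, and the unsettled vertices of $Z_i$ as $Y$.  A thread
  that is kept is \emph{active} until its end is settled or its group
  is dissolved.

  For each $i$ and each settled $x \in Z_i$, a binary heap holds $W_x$
  followed by the cheapest active thread of $x$ in $H_i$, if there is
  one.  That thread is read from the sorted row without comparisons.
  Every group has an active best thread to every unsettled terminal it
  can reach, so the top of the heap is the walk we need.

  A vertex of $Z_i$ joins $O(\log n)$ groups, each time for $\Ot(1)$
  comparisons and one heap update.  Settling a vertex of $Z_i$
  deactivates at most $2L$ threads in each group of $Z_i$, and each of
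  them causes at most one heap update.  A heap update takes $\Ot(1)$
  comparisons.
\end{proof}

\section{Problem statement}

\noindent{}Given:

\begin{itemize}
\item a network $G$ whose topology has no $K_h$ minor,
\item the available units $\AU(e)$ of every edge,
\item comparison access to nonnegative edge costs,
\item the source $s$ and the target $t$.
\end{itemize}

\noindent{}Find:

\begin{itemize}
\item the efficient labels of $t$, each with a path.
\end{itemize}

\subsection{Crosses and cells}

We make $U$ a power of two by adding units that are available nowhere.
For a power of two $\ell < U$ and an odd multiple $z < U$ of $\ell$,
the \emph{cross} $(z, \ell)$ is the set of RIs $[z - a, z + b)$ with
$1 \le a, b \le \ell$.  Every RI of two or more units is in some
cross: take for $z$ the midpoint of the smallest dyadic interval that
includes the RI.

Fix a cross.  Let $\alpha(e)$ be the number of consecutive units
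available on $e$ from $z - 1$ downwards, and $\beta(e)$ the number
from $z$ upwards.  Edge $e$ offers $[z - a, z + b)$ if and only if $a
\le \alpha(e)$ and $b \le \beta(e)$.

Let $H$ be a subgraph with $\mu$ edges, and let $\partial \subseteq
V(H)$.  List the edges of $H$ twice, by nonincreasing $\alpha$ and by
nonincreasing $\beta$.  Let $H(i, j)$ have the vertices of $H$, and
the edges that are both among the first $i$ of the first list and
among the first $j$ of the second.  For every RI $r$ of the cross, the
edges of $H$ in $G_r$ are those of some $H(i, j)$.

\begin{definition}[Cell]
  For a power of two $g$, a $g$-cell of $(H, \partial)$ is a pair $(i,
  j)$ of multiples of $g$ between $0$ and $\mu$.  Its core is $H(i,
  j)$.  Its fringe consists of the edges, as far as they exist, at
  positions $i + 1, \ldots, i + g$ of the first list or $j + 1,
  \ldots, j + g$ of the second.  Its table is a table of the core,
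  whose terminals are $\partial$ and the endpoints of the fringe.
\end{definition}

The cell \emph{covers} the graphs $H(i', j')$ with $i \le i' < i + g$
and $j \le j' < j + g$.  Each of them is the core together with some
edges of the fringe.

\subsection{The algorithm}

Algorithm \ref{a:algorithm} treats the crosses one by one.  For a
piece of a division, $\partial$ consists of its shared vertices, and
of $s$ and $t$ if it contains them.

\begin{algorithm}
  \caption{Labels of a single target\\
    In: network $G$, source $s$, target $t$\\
    Out: the efficient labels of $t$ with their paths}
  \label{a:algorithm}
  \begin{algorithmic}
    \FORALL{RI $r$ of one unit}
    \STATE run the standard Dijkstra algorithm in $G_r$
    \ENDFOR
    \FORALL{cross $(z, \ell)$}
    \IF{$\ell > m^{3/4}$}
    \STATE build the tables of the $1$-cells of $(G, \{s, t\})$
    \STATE read the path for each RI of the cross from a table
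    \ELSE
    \STATE divide $G$ by Lemma \ref{l:division} with
    $\rho = \lceil \ell^{4/3} \rceil$
    \STATE $g =$ the least power of two with $g \ge \sqrt{\rho}$
    \STATE build the tables of the $g$-cells of every piece
    \FORALL{RI $r$ of the cross}
    \STATE in each piece, take the cell that covers its part of $G_r$
    \STATE search from $s$ by Lemma \ref{l:search}, over their cores
    and their fringe edges that are in $G_r$
    \ENDFOR
    \ENDIF
    \ENDFOR
    \RETURN the labels given by Proposition \ref{p:extract}
  \end{algorithmic}
\end{algorithm}

\section{Correctness and complexity}

\subsection{Intuition}

An RI has two endpoints, so halving $g$ multiplies the number of cells
by four.  A path has two endpoints too, so halving $g$ divides the
size of a table by four.  Lemma \ref{l:search} produces a table for
$\Ot(1)$ comparisons per entry, and therefore every halving costs
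about the same.  This continues until the terminals of the fringe are
as few as the shared vertices.  Larger pieces make the preparation
more expensive and the searches cheaper, and the two balance at $\rho
= \ell^{4/3}$.

\subsection{Proof}

\begin{lemma}
  If $H$ has $\mu$ edges and $|\partial| = O(g)$, then the tables of
  all $g$-cells can be built with $\Ot(\mu^2)$ comparisons.
  \label{l:cells}
\end{lemma}

\begin{proof}
  We build the tables of the $g'$-cells for decreasing powers of two
  $g' \ge g$.  For $g' > \mu$ the only cell is $(0, 0)$.  Its core has
  no edges, so its table needs no comparison.

  For $g' \le \mu$, the core of a $g'$-cell is covered by a
  $2g'$-cell, its parent.  The fringe of the cell is part of the
  fringe of the parent, so its terminals are terminals of the parent.
  We apply Lemma \ref{l:search} with the $O(g')$ terminals of the
  parent as $Z$.  One subgraph is the core of the parent.  Each of the
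  at most $4g'$ further edges of the new core is a subgraph of its
  own, with a trivial table.  Thus a row takes $\Ot(g')$ comparisons,
  and the table $\Ot(g'^2)$.  There are $O(\mu^2/g'^2)$ cells for each
  of the $O(\log m)$ values of $g'$.
\end{proof}

\begin{theorem}
  Fix $h$.  In a network with nonnegative costs whose topology has no
  $K_h$ minor, Algorithm \ref{a:algorithm} finds the efficient labels
  of the target with $\Ot(B(m, U))$ comparisons.  It is deterministic,
  and runs in time polynomial in $m$ and $U$.  The costs of all
  compared and reported walks can be evaluated with $\Ot(B(m, U))$
  additions.
  \label{t:upper}
\end{theorem}

\begin{proof}
  \textbf{Correctness.}  If $\ell > m^{3/4}$, each filtered graph of
  the cross is the core of a $1$-cell, and $s$ and $t$ are its
  terminals.  Otherwise, the cores and the fringe edges taken for $r$
  together form $G_r$.  Let $Z$ be the union of the terminals of the
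  cells taken.  It contains $s$, $t$, the endpoints of the fringe
  edges, and all vertices shared by pieces.  It meets each piece
  exactly in the terminals of its cell.  So Lemma \ref{l:search}
  applies, with each fringe edge as a separate subgraph.  We obtain a
  shortest path for every RI that has one, as Proposition
  \ref{p:extract} requires.

  \textbf{Comparisons.}  The RIs of one unit and the last step take
  $\Ot(mU)$ comparisons.  By Lemma \ref{l:cells}, a cross with $\ell >
  m^{3/4}$ takes $\Ot(m^2)$.  Any other cross takes
  \begin{equation}
    \Ot\Big(\frac{m}{\rho} \cdot \rho^2 +
    \ell^2 \cdot \frac{m}{\rho} \cdot \sqrt{\rho}\Big)
    = \Ot(m\ell^{4/3}).
  \end{equation}
  There are $U/(2\ell)$ crosses for a given $\ell$.  Together they
  take $\Ot(mU\ell^{1/3})$ comparisons if $\ell \le m^{3/4}$, and
  $\Ot(m^2U/\ell)$ otherwise.  Both series are geometric, and the
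  second is empty unless $U > m^{3/4}$.  Their sum is $\Ot(B(m, U))$.

  \textbf{Additions and time.}  Every stored path is empty, is an
  edge, or is made by joining two stored paths when a terminal is
  settled.  The count above also bounds the number of such events.
  Every compared walk is a stored path followed by a prefix of a
  stored path.  We keep each stored path in a persistent balanced tree
  over its edges, with the cost of each subtree at its root.  Joining
  two paths, or taking a prefix, then needs $O(\log m)$ additions.
  Entangled sites, and the vertex to compare them at, are found by
  inspecting all pairs of threads in polynomial time.
\end{proof}

\section{Optimality}

We build a planar network in which many RIs each have many nearly tied
paths, and any one of these paths can be made the shortest without
affecting the order of the others.

\subsection{The network}

The parameters are integers $q \ge 1$, $C \ge 2$ and $J \ge 2$.  Let
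$N = q^2$, $\ell = q^3$ and $K = 2^{J-2}$.  We use $K$ blocks of
$2\ell$ units, where block $k$, for $0 \le k < K$, has midpoint $z_k =
(2k + 1)\ell$.  For $1 \le a, b \le \ell$ let
\begin{equation}
  \begin{split}
    \Lo(a) &= \bigcup\nolimits_k [z_k - a, z_k + \ell),\\
    \Hi(b) &= \bigcup\nolimits_k [z_k - \ell, z_k + b).
  \end{split}
\end{equation}
We write $a = (a_1 - 1)q + a_2$ with $1 \le a_1 \le N$ and $1 \le a_2
\le q$, and likewise $b$.

The network has rows $c = 0, \ldots, C - 1$, from top to bottom.  From
left to right, row $c$ has vertices $(-N, c), \ldots, (-1, c)$, then
$J - 1$ inner vertices, and then $(1, c), \ldots, (N, c)$.  The $J$
steps from $(-1, c)$ to $(1, c)$ are bundles of parallel edges, called
\emph{stages}.  The other steps are single \emph{horizontal} edges.
All these edges point right.  \emph{Vertical} edges lead from $(\pm j,
c)$ to $(\pm j, c + 1)$, within column $\pm j$.

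\emph{Selector} edges lead from $s$ through vertices $u_1, \ldots,
u_q$ to the tops of the negative columns, and from the bottoms of the
positive columns through $u'_1, \ldots, u'_q$ to $t$.  Table
\ref{t:edges} gives all edges and their integer costs $w_0$.  There,
$M$ is an integer larger than the total cost of the edges in the last
four lines.  Apart from parallel edges, each selector is a tree whose
leaves are in the order of the columns.  We draw one above the rows
and the other below, so the network is planar.  It is also acyclic, so
every walk is a path.

\begin{table*}
  \caption{The edges of the hard network.  The stages occur in every
    row.}
  \label{t:edges}
  \centering
  \begin{tabular}{|l|l|l|l|}
    \hline
    edges & one for each & available units & $w_0$\\
    \hline
    $s \to u_{a_2}$, and $u'_{a_2} \to t$
    & $1 \le a \le \ell$ & $\Lo(a)$ & $Ma$\\
    $u_i \to (-j, 0)$, and $(j, C - 1) \to u'_i$,
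    where $j = (i - 1)q + b_2$
    & $1 \le i \le q$ and $1 \le b \le \ell$ & $\Hi(b)$ & $Mb$\\
    stage 1 & index $1 \le \xi \le N$ & $\Lo(\xi q)$ & $M\xi$\\
    stage 2 & index $1 \le \xi \le N$ & $\Hi(\xi q)$ & $M\xi$\\
    stage $i \ge 3$ & index $\xi \in \{0, 1\}$
    & blocks $k$ whose $(i - 2)$-th bit is $\xi$ & $1$\\
    vertical & & all & $1$\\
    horizontal in row $c$, left of the stages & & all & $C - c$\\
    horizontal in row $c$, right of the stages & & all & $C + c$\\
    \hline
  \end{tabular}
\end{table*}

We describe the RI $[z_k - a, z_k + b)$ by the tuple $x = (x_0,
\ldots, x_J)$, where $x_0 = (a_2 - 1)q + b_2$, $x_1 = a_1$, $x_2 =
b_1$, and $x_3, \ldots, x_J$ are the bits of $k$.  Each of the $N^3K$
tuples describes exactly one RI, denoted by $r_x$.  Let $\Pi(x, c)$ be
the $s$--$t$ path that takes the selector edges for $a$ and $b$,
descends column $-x_0$ to row $c$, follows that row using index $x_i$
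in stage $i$, descends column $x_0$, and again takes the selector
edges for $b$ and $a$.  The units available along $\Pi(x, c)$ do not
depend on $c$.

\begin{lemma}
  Under $w_0$, the shortest $s$--$t$ paths of $G_{r_x}$ are exactly
  $\Pi(x, 0), \ldots, \Pi(x, C - 1)$.
  \label{l:candidates}
\end{lemma}

\begin{proof}
  An $s$--$t$ path uses four selector edges, and crosses all stages in
  a single row $c$.  Graph $G_{r_x}$ has the selector edges for $a'
  \ge a$ and $b' \ge b$, the indices $\xi \ge x_i$ in stages $i = 1,
  2$, and only the index $x_i$ in stages $i \ge 3$.  By the choice of
  $M$, a shortest path takes the least value in all these places.  So
  it runs from $(-x_0, 0)$ to $(x_0, C - 1)$, and has $C - 1$ vertical
  edges.  Its $x_0 - 1$ left horizontal edges lie in rows at most $c$,
  and cost at least $C - c$ each.  Its $x_0 - 1$ right horizontal
  edges lie in rows at least $c$, and cost at least $C + c$ each.
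  Their total is at least $2C(x_0 - 1)$, with equality exactly when
  all lie in row $c$.
\end{proof}

\subsection{The costs}

An algorithm may compare arbitrary paths, so we first break all ties
except the intended ones.  We partition the edges into classes.  Each
selector edge is a class.  All horizontal edges form one class.  The
two vertical edges of columns $j$ and $-j$ between the same rows form
a class.  The edges with the same stage and the same index form a
class.

Choose a real number $\theta$ for each class and $\pi$ for each
vertex, so that these numbers and 1 are linearly independent over the
rationals.  For edge $e$ from $u$ to $v$, let $w_1(e) =
\theta(\text{class of } e) + \pi(v) - \pi(u)$.  We choose the numbers
so small that $|w_1(p)| < 1/4$ for every path $p$.  The value
$w_1(\Pi(x, c))$ does not depend on $c$, so Lemma \ref{l:candidates}
holds for $w_0 + w_1$ too.

\begin{lemma}
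  Let $p$ and $p'$ be different nonempty paths of equal cost under
  $w_0 + w_1$.  Then there are $x$ and $c \ne c'$ such that $w(p) -
  w(p') = w(\Pi(x, c)) - w(\Pi(x, c'))$ for all edge costs $w$.
  \label{l:ties}
\end{lemma}

\begin{proof}
  By the linear independence, $p$ and $p'$ have the same endpoints,
  and equally many edges of every class.  So they use the same
  selector edges, and their remaining parts have the same endpoints.
  A path crosses each stage, and each gap between neighboring rows, at
  most once.  Hence $p$ and $p'$ cross the same stages with the same
  indices, and the same gaps in columns of the same absolute value.
  If they used the same vertical edges, they would be equal.

  Column numbers never decrease along a path, so they change sign at
  most once.  Therefore the gaps where the paths differ are
  consecutive, say from row $c$ to row $c' > c$.  One path, say $p$,
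  crosses all of them in positive columns, and $p'$ in the opposite
  columns.  Both sequences of columns are nondecreasing, so they are
  constant, equal to some $j$ and $-j$.

  Thus the paths agree up to $(-j, c)$, and from $(j, c')$ on.  In
  between, $p$ follows row $c$ and column $j$, while $p'$ follows
  column $-j$ and row $c'$.  Paths $\Pi(x, c)$ and $\Pi(x, c')$ differ
  in just this way, if $x_0 = j$ and $x_1, \ldots, x_J$ are the common
  stage indices.
\end{proof}

The remaining ties are broken by a third function $w_2$, determined by
numbers $\phi_i(\xi, c)$ for $0 \le i \le J$, with $\phi_i(\xi, 0) =
0$.  The edge of index $\xi$ in stage $i$ of row $c$ gets $\phi_i(\xi,
c)$.  The edge from $(-j, c)$ to $(-j, c + 1)$ gets $\phi_0(j, c + 1)
- \phi_0(j, c)$.  All other edges get 0.  Then
\begin{equation}
  w_2(\Pi(x, c)) = \sum_{i = 0}^{J} \phi_i(x_i, c).
  \label{e:w2}
\end{equation}

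The \emph{base instance} has $\phi_i(\xi, c) = c$.  For every tuple
$x^*$ and every row $c^* \ge 1$, the \emph{variant} $(x^*, c^*)$ has
\begin{equation}
  \phi_i(\xi, c) =
  \begin{cases}
    (J + 1)Cc & \text{if } \xi \ne x^*_i,\\
    c & \text{if } \xi = x^*_i \text{ and } c \ne c^*,\\
    -1 & \text{if } \xi = x^*_i \text{ and } c = c^*.
  \end{cases}
\end{equation}
The edge costs of an instance are $w_0 + w_1 + \eta w_2$.  There are
finitely many instances and paths.  So we can fix $\eta > 0$ such
that, in every instance, the costs are positive, and every strict
inequality between paths under $w_0 + w_1$ is preserved.

\begin{lemma}
  For any two paths, there is at most one variant in which their
  comparison has a different outcome than in the base instance.
  \label{l:one}
\end{lemma}

\begin{proof}
  By Lemma \ref{l:ties} and the choice of $\eta$, it is enough to
  consider $\Pi(x, c)$ and $\Pi(x, c')$ with $c < c'$.  These are
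  ordered by (\ref{e:w2}), and the first is cheaper in the base
  instance.  Consider variant $(x^*, c^*)$.

  If $x \ne x^*$, then from one row to the next some term of
  (\ref{e:w2}) grows by $(J + 1)C$, and each of the other $J$ terms
  falls by less than $C$.  The sum increases, and the outcome stays
  the same.  If $x = x^*$, the sum is $J + 1$ times the row number,
  except in row $c^*$, where it is negative.  So the outcome changes
  only for $(x^*, c^*) = (x, c')$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}
  Let $2 \le U \le 2^{\sqrt{m}/20}$.  There is a planar acyclic
  multigraph with at most $m$ edges, and a choice of available units
  from $[0, U)$, with the following property.  Every algorithm that
  accesses costs only by comparing walks, and finds the efficient
  labels of the target with their paths for all positive costs, makes
  $\Omega(B(m, U))$ comparisons for some costs.  The bound also holds
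  for the expected number of comparisons of a randomized algorithm
  that errs with probability at most $1/3$.
  \label{t:lower}
\end{theorem}

\begin{proof}
  In variant $(x^*, c^*)$, path $\Pi^* = \Pi(x^*, c^*)$ is the only
  shortest path of $G_{r_{x^*}}$, by Lemma \ref{l:candidates} and
  (\ref{e:w2}).  Some efficient label has an RI that includes
  $r_{x^*}$, at a cost no higher than that of $\Pi^*$.  Its path must
  be $\Pi^*$, so a correct answer contains $\Pi^*$.  In the base
  instance no correct answer contains $\Pi^*$, because $\Pi(x^*, 0)$
  offers the same units and is cheaper.

  Run the algorithm on both instances with the same random choices.
  The answers differ with probability at least $1/3$, and then the run
  on the base instance makes a comparison whose outcome the variant
  changes.  By Lemma \ref{l:one}, different variants need different
  comparisons.  So the expected number of comparisons on the base
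  instance is at least $N^3K(C - 1)/3$.

  It remains to choose the parameters.  The assumption gives $m \ge
  400$.  Let
  \[
    q = \big\lfloor \min\{(U/2)^{1/3}, (m/24)^{1/4}\} \big\rfloor,
    \quad C = \lfloor m/(12N) \rfloor,
  \]
  so that $q \ge 1$ and $C \ge 2N$.  Let $K$ be the largest power of
  two not exceeding $\min\{2^N, U/(2\ell)\}$.  Then the blocks fit in
  $[0, U)$, and $J - 2 \le N$.  There are at most $4N^2$ selector
  edges, $4NC$ horizontal and vertical edges, and $4NC$ stage edges,
  which is at most $12NC \le m$ in total.

  If the first term attains the minimum that defines $q$, then $U <
  16\ell$.  Otherwise $N \ge \sqrt{m/24}/4 \ge \sqrt{m}/20 \ge \log
  U$.  In both cases $K = \Omega(U/q^3)$.  Therefore
  \[
    N^3K(C - 1) =
    \Omega\Big(q^6 \cdot \frac{U}{q^3} \cdot \frac{m}{q^2}\Big)
    = \Omega(mUq),
  \]
  which is $\Omega(B(m, U))$.
\end{proof}

\subsection{Other topologies}

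The hard network contains a large grid.  Without large grid minors,
the factor $\min\{U^{1/3}, m^{1/4}\}$ disappears.

\begin{proposition}
  If the topology has bounded treewidth, then $\Ot(mU)$ comparisons
  find the efficient labels of the target.
  \label{p:treewidth}
\end{proposition}

\begin{proof}
  A subgraph with $\mu \ge 2$ edges has a set of $O(1)$ vertices, a
  central bag of a tree decomposition, that splits its edges into at
  most three parts of at most $\mu/2$ edges, which share vertices of
  that set only.  We split $G$ in this way recursively, down to single
  edges.  The terminals of a part are those of its vertices that are
  $s$, $t$, or in a splitting set of a proper ancestor.  There are
  $O(\log m)$ of them.

  A part with $\mu$ edges has at most $U(\mu + 1)$ different filtered
  versions, at most $\mu + 1$ for each lower endpoint.  By Lemma
  \ref{l:search}, the table of a version follows from tables of the
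  children with $\Ot(1)$ comparisons.  So each of the $O(\log m)$
  levels takes $\Ot(mU)$ comparisons.  We finish with Proposition
  \ref{p:extract}.
\end{proof}

\begin{corollary}
  Fix a minor-closed class of topologies other than the class of all
  graphs, and let $2 \le U \le 2^{\sqrt{m}/20}$.  If the class
  contains all planar graphs, then the worst-case number of
  comparisons needed to find the efficient labels of one target is
  $B(m, U)$, up to factors polylogarithmic in $m$.  Otherwise it is
  $\Ot(mU)$.
\end{corollary}

\begin{proof}
  The class excludes some $K_h$, so the first case follows from
  Theorems \ref{t:upper} and \ref{t:lower}.  Graphs that exclude a
  fixed planar minor have bounded treewidth \cite{rs}, so the second
  follows from Proposition \ref{p:treewidth}.
\end{proof}

\section{Conclusion}

In planar and minor-free networks, the efficient labels of one target
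can be found with far fewer comparisons than there may be efficient
labels in the whole network.  For planar networks and $2 \le U \le
2^{\sqrt{m}/20}$, the worst-case number is $mU\min\{U^{1/3},
m^{1/4}\}$ up to polylogarithmic factors.  Allowing any larger proper
minor-closed class of topologies does not raise it.

We leave open whether the same bound can be attained for the running
time.  That would follow from an implementation of Lemma
\ref{l:search} in nearly linear time, with the paths kept implicitly,
and a fast division.  Our proof inspects the threads explicitly to
find entangled sites, and we do not know how to avoid this, even in
planar networks.

\begin{thebibliography}{99}

\bibitem{jocn} I.~Szcze\'sniak, A.~Jajszczyk, and
  B.~Wo\'zna-Szcze\'sniak.  Generic Dijkstra for optical networks.
  \emph{J. Opt. Commun. Netw.}, 11(11), 2019.

\bibitem{source} I.~Szcze\'sniak, B.~Wo\'zna-Szcze\'sniak, and
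  I.~Olszewski.  Generic Dijkstra.  arXiv:2204.13547.

\bibitem{dpw} D.~Das, M.~Probst Gutenberg, and C.~Wulff-Nilsen.  A
  near-optimal offline algorithm for dynamic all-pairs shortest paths
  in planar digraphs.  In \emph{SODA}, 2022.  arXiv:2606.01809.

\bibitem{fr} J.~Fakcharoenphol and S.~Rao.  Planar graphs, negative
  weight edges, shortest paths, and near linear time.
  \emph{J. Comput. Syst. Sci.}, 72(5), 2006.

\bibitem{smawk} A.~Aggarwal, M.~Klawe, S.~Moran, P.~Shor, and
  R.~Wilber.  Geometric applications of a matrix-searching algorithm.
  \emph{Algorithmica}, 2, 1987.

\bibitem{mp} S.~Mozes and D.~Prigan.  Distances in planar graphs are
  almost for free!  arXiv:2603.26313.

\bibitem{fp} J.~Fox and J.~Pach.  A separator theorem for string
  graphs and its applications.  \emph{Combin. Probab. Comput.}, 19(3),
  2010.

\bibitem{lee} J.~R. Lee.  Separators in region intersection graphs.
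  In \emph{ITCS}, 2017.  arXiv:1608.01612.

\bibitem{drsw} J.~Davies, P.~Rz\k{a}\.zewski, J.~Spalding-Jamieson,
  and B.~Walczak.  Revisiting separators in string graphs, region
  intersection graphs, and induced-minor-free graphs.
  arXiv:2610.23792.

\bibitem{prs} S.~Plotkin, S.~Rao, and W.~D. Smith.  Shallow excluded
  minors and improved graph decompositions.  In \emph{SODA}, 1994.

\bibitem{bs} J.~L. Bentley and J.~B. Saxe.  Decomposable searching
  problems I: Static-to-dynamic transformation.  \emph{J. Algorithms},
  1(4), 1980.

\bibitem{eppstein} D.~Eppstein.  Offline algorithms for dynamic
  minimum spanning tree problems.  \emph{J. Algorithms}, 17(2), 1994.

\bibitem{kkp} D.~R. Karger, D.~Koller, and S.~J. Phillips.  Finding
  the hidden path: Time bounds for all-pairs shortest paths.
  \emph{SIAM J. Comput.}, 22(6), 1993.

\bibitem{ad} A.~Abboud and S.~Dahlgaard.  Popular conjectures as a
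  barrier for dynamic planar graph algorithms.  In \emph{FOCS}, 2016.
  arXiv:1605.03797.

\bibitem{gppr} C.~Gavoille, D.~Peleg, S.~P\'erennes, and R.~Raz.
  Distance labeling in graphs.  \emph{J. Algorithms}, 53(1), 2004.

\bibitem{svxy} B.~Saha, V.~Vassilevska Williams, Y.~Xu, and C.~Ye.
  Fine-grained optimality of partially dynamic shortest paths and
  more.  In \emph{SODA}, 2025.

\bibitem{avw} J.~Alman and V.~Vassilevska Williams.  Truly
  subquadratic 3SUM and truly subcubic APSP via triangles in sparse
  lopsided graphs.  arXiv:2610.06783.

\bibitem{fredman} M.~L. Fredman.  New bounds on the complexity of the
  shortest path problem.  \emph{SIAM J. Comput.}, 5(1), 1976.

\bibitem{frederickson} G.~N. Frederickson.  Fast algorithms for
  shortest paths in planar graphs, with applications.  \emph{SIAM
  J. Comput.}, 16(6), 1987.

\bibitem{ast} N.~Alon, P.~Seymour, and R.~Thomas.  A separator theorem
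  for graphs with an excluded minor and its applications.  In
  \emph{STOC}, 1990.

\bibitem{rs} N.~Robertson and P.~D. Seymour.  Graph minors.
  V. Excluding a planar graph.  \emph{J. Combin. Theory Ser. B},
  41(1), 1986.

\end{thebibliography}

\appendices

\section{Separating a family of paths}

\begin{proof}[Proof of Lemma \ref{l:separator}]
  We ignore the directions of edges.  A path is \emph{heavy} if it
  meets more than $\gamma^2k$ of the paths, itself included.  At most
  $\gamma k$ paths are heavy.

  We maintain a set $S$ of paths, at first the heavy ones.  We also
  maintain a collection of \emph{branch sets}, at first empty.  These
  are disjoint connected vertex sets of $G$, every two joined by an
  edge, so there are always fewer than $h$ of them.  A path is
  \emph{hit} if it has a vertex in a branch set.  We consider the
  paths that are neither in $S$ nor hit.  If none of their components
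  has more than $2k/3$ paths, we stop.  Otherwise, let $\K$ be that
  component, and do the following.

  A \emph{connector} to branch set $A$ is a subpath of a path outside
  $S$ that starts on a path of $\K$, avoids all branch sets, and ends
  at a neighbor of $A$.  We drop, all at once, the branch sets that
  have no connector.  After this $\K$ is still a component.  Indeed,
  let a path outside $S \cup \K$ meet a path of $\K$.  It was hit, so
  we can follow it from the common vertex until it first enters a
  branch set.  That set has a connector, and so the path is still hit.

  Next, run a breadth-first search among the paths of $\K$, from any
  root, with layers $L_0, \ldots, L_d$.  Let $L_{<i}$ and $L_{>i}$ be
  the unions of the earlier and the later layers.  There are two
  cases.

  In the first case, $|L_i| \le \gamma\min\{|L_{<i}|, |L_{>i}|\}$ for
  some $0 < i < d$.  We add $L_i$ to $S$, and charge it to the smaller
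  side.  No path of that side can be in the next $\K$.

  In the second case there is no such layer.  Then every $L_i$ with $0
  < i < d$ enlarges $L_{<i}$ or $L_{>i}$ by a factor above $1 +
  \gamma$.  Hence $d \le 1 + 2\log_{1+\gamma} k \le 1 +
  2\gamma^{-1}\log k$.  We form a new branch set.  It takes the
  vertices of the root and, for each existing branch set, those of a
  connector and of at most $d + 1$ paths of $\K$ that link the root to
  the start of the connector.  The new set is connected, is disjoint
  from the others, and is adjacent to each of them.  It lies within at
  most $h(d + 2) \le 5h\gamma^{-1}\log k$ paths, none heavy, so it
  hits at most $5h\gamma k\log k$ paths.  The root is now hit.

  In both cases the next $\K$, if there is one, is a proper subset of
  the present one, so the process stops.  No path is charged twice, so
  the layers added to $S$ have at most $\gamma k$ paths in total.  We
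  remove $S$ and the paths that are hit at the end.  They number at
  most $2\gamma k + 5h^2\gamma k\log k \le 7h^2\gamma k\log k$.
\end{proof}

\end{document}
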